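# Stochastic programs with high-dimensional side information: exact minimax regret and guarantees based on learned trimmings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic programs conditional on $d$ features when the number $N$ of joint observations is only polynomial in $d$. The law of the features is unknown and strongly log-concave, and the conditional law of the uncertainty is $L$-Lipschitz in the Wasserstein metric. We determine what such a sample is worth. If $d^k\ll N\ll d^{k+1}$, the minimax regret of every decision problem with a Lipschitz cost, convex or not, converges to the worst-case loss from ignoring Gaussian side information with Lipschitz constant $L/\sqrt{k+1}$. One data-driven trimming of the empirical distribution attains this value for all costs at once. A Wasserstein ball around it has a finite sample guarantee with a radius that involves no dimension and, at reliability 0.95, is within 1.3% of the smallest possible. The proofs rest on a structure theorem: as far as Lipschitz functions can tell, conditioning on a bounded number of polynomials of degree $k$ multiplies the curvature of a strongly log-concave law by $k+1$. A newsvendor problem and a portfolio problem illustrate the results.

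## 1. Introduction

A decision maker who records the uncertain parameters of a problem usually records much else besides, such as prices, forecasts and sensor readings. These *features*, or *side information*, are cheap to collect, so there are often many of them. The available history is rarely longer than a small power of their number.

*Conditional Stochastic Optimization* seeks the decision of least expected cost given the current features. Bertsimas and Kallus (2020) approximate it by reweighting the observations, and Ban and Rudin (2019) fit decision rules. Distributionally Robust Optimization (DRO) adds a certificate for the cost of the decision. Bertsimas et al. (2019), Nguyen et al. (2021) and Fang et al. (2026) build ambiguity sets from nearby observations, while Kannan et al. (2020) use the residuals of a regression model.

Our starting point is the work of Esteban-Pérez and Morales (2020), whose ambiguity sets are based on probability trimmings. They point out that their finite sample guarantee deteriorates with the number of features. They leave open which assumptions would carry the dimension-free radii of Gao (2020) over to the conditional setting. Some assumption is needed: certificates valid for all distributions exist (Zhang and Zhu 2026), but such inference cannot become precise (Barber 2020).

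A separate line of research concerns regression. Bizeul and Klartag (2025) show that Lipschitz functions of Gaussian features can be learned with minimax squared error of order $\log d/\log N$. The sharp approximation theorem of arXiv:2612.44755 extends this to strongly log-concave features. For kernel methods, Ghorbani et al. (2021) found that the error drops in steps at $N\approx d^k$.

These results control the mean squared error of one real function. In a stochastic program, such control gives a margin proportional to $\beta^{-1/2}$ at reliability $1-\beta$, and it loses a factor $\sqrt n$ when choosing among $n$ decisions. The losses are severe, because accuracy enters the *exponent* of $d$. To our knowledge, neither the minimax regret nor the right robustness radius was known.

Our main contributions are the following.

1. *Structure of side information.* Given the signs of a bounded number of polynomials of degree $k$ in the slightly perturbed features, the conditional law of the uncertainty is distributed approximately as an $L/\sqrt{k+1}$-Lipschitz function of a standard Gaussian vector (Theorem 1).
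2. *Finite sample guarantee.* With a constant times $d^k$ observations, a radius of about $Lq_\beta/\sqrt{k+1}$ is sufficient and necessary, where $q_\beta$ is the normal quantile (Theorem 2). For a context drawn from the feature law, this answers the question of Esteban-Pérez and Morales.
3. *Exact minimax regret.* We find the limiting minimax regret of every problem with a Lipschitz cost, including its constant (Theorem 3). For linear objectives it is given by the Gaussian width of the feasible set.

Section 2 states the structure theorem and constructs the trimming. Section 3 gives the guarantees and their converses, Section 4 treats two examples, and Section 5 concludes. The longer proofs are in the Appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $G$ for a standard Gaussian vector of the appropriate dimension. The uncertainty $y$ lies in a compact set $\Xi\subset\mathbb R^{d_y}$ of diameter $\Delta>0$. The set of laws on $\Xi$ is $\mathcal M$, and $\langle\psi,Q\rangle=\int\psi\,dQ$. The 1-Wasserstein metric $\mathcal W(P,Q)$ is the supremum of $\langle\psi,P-Q\rangle$ over 1-Lipschitz $\psi$, so it is a norm of $P-Q$. A law is *$\kappa$-strongly log-concave* if its density is $e^{-\kappa|z|^2/2}$ times a log-concave function. Constants may depend on $k$, $L$, $\Xi$ and the stated tolerances, but never on $d$, $N$ or the data-generating distribution.

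## 2. Data-driven optimization with many features

### 2.1. Preliminaries and motivation

Let $\mathbb Q$ be the joint law of $(z,y)\in\mathbb R^d\times\Xi$, and let $\mathbb Q_z$ be the law of $y$ given $z$. Fix $L>0$.

**Assumption 1.** The law of $z$ is 1-strongly log-concave, and $\mathcal W(\mathbb Q_z,\mathbb Q_{z'})\le L|z-z'|$ for all $z,z'\in\mathbb R^d$.

We denote this class by $\mathcal Q_d$. The first condition is the standard sufficient condition for the transportation inequalities in Gao (2020). It covers Gaussian laws with covariance at most the identity and their restrictions to convex bodies. The second is the global form of the condition in Example 2 of Esteban-Pérez and Morales (2020).

A cost $f$ is *admissible* if it is continuous on $X\times\Xi$, where $X$ is a compact metric space, and each $f_x=f(x,\cdot)$ is 1-Lipschitz. Put
$$J(Q)=\min_{x\in X}\langle f_x,Q\rangle .$$

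The decision maker sees an i.i.d. sample $(z_i,y_i)_{i\le N}$ and an independent context $z^*$ drawn from the feature law. She produces a decision $\widehat x$ and possibly a certificate $\widehat J$. Her *regret* is $\mathbb E[\langle f_{\widehat x},\mathbb Q_{z^*}\rangle-J(\mathbb Q_{z^*})]$, and the *finite sample guarantee* is
$$\mathbb P\big[\langle f_{\widehat x},\mathbb Q_{z^*}\rangle\le\widehat J\,\big]\ge1-\beta. \tag{1}$$

Probabilities are taken over the sample, the context and any randomization. Averaging over the context is unavoidable. A unit ball has exponentially small Gaussian mass, so a sample of polynomial size cannot detect a change of $\mathbb Q_z$ near one prescribed point.

Our results are expressed through a benchmark that involves no data.

**Definition 1 (Value of Gaussian side information).** Let $\mathcal G(s)$ be the set of laws of $\Phi(G)$, where $r\ge1$ and $\Phi:\mathbb R^r\to\mathcal M$ is $s$-Lipschitz. For $\pi\in\mathcal G(s)$, let $\bar\pi=\int Q\,\pi(dQ)$. Define
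$$V_f(s)=\sup_{\pi\in\mathcal G(s)}\Big\{J(\bar\pi)-\int J(Q)\,\pi(dQ)\Big\}.$$

Thus $V_f(s)$ is the most one can lose by ignoring Gaussian features whose influence is $s$-Lipschitz. From now on we fix an integer $k\ge0$ and set
$$s_k=\frac{L}{\sqrt{k+1}}.$$

### 2.2. Polynomial partitions and the uncertainty they leave

A *partition of order $r$* is a map $S(w)=(\mathbb I\{p_j(w)>0\})_{j\le r}$, where the $p_j$ are polynomials of degree at most $k$. A *refinement* adds polynomials to the list. We apply partitions to the perturbed features
$$w=\sqrt{1-\sigma^2}\,z+\sigma G, \tag{2}$$
where $G$ is independent of $(z,y)$.

**Theorem 1 (Structure of side information).** *For every $\varepsilon>0$ there are $\sigma\in(0,1)$ and an integer map $r\mapsto r^+\ge r$ with the following property. For every $d$ and $\mathbb Q\in\mathcal Q_d$, every partition of order $r$ has a refinement $S$ of order $r^+$ for which there is a random law $Q'$ satisfying*
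$$\operatorname{Law}\big(Q'\mid S(w)\big)\in\mathcal G(s_k)\quad\text{and}\quad\mathbb E\,\mathcal W(\mathbb Q_z,Q')\le\varepsilon .$$

For $k=0$ this follows from the contraction theorem of Caffarelli (2000). In general, we first show that Lipschitz functions depend on the features through a bounded number of polynomials that are almost affine at bounded distances. Tilting by a convex function of these polynomials almost preserves strong log-concavity. We apply a sharp variance bound to all such tilts of many independent copies, and this turns the variance bound into a curvature bound. The details are in Appendices A.1–A.3.

### 2.3. A learned trimming

A $(1-\alpha)$-trimming of the empirical distribution is a reweighting with all weights at most $1/(N\alpha)$. The uniform law on any $N\alpha$ observations is an example. We let the outcomes decide which observations to keep.

Fix $\varepsilon>0$. By the Arzelà–Ascoli theorem there is a vector $\boldsymbol\psi=(\psi_1,\dots,\psi_M)$ of 1-Lipschitz functions bounded by $\Delta$ such that
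$$\mathcal W(P,Q)\le|\langle\boldsymbol\psi,P-Q\rangle|+2\varepsilon\qquad\text{for all }P,Q\in\mathcal M. \tag{3}$$
Take $\sigma$ and $r\mapsto r^+$ from Theorem 1, and set $r_0=0$ and $r_{j+1}=r_j^+$.

1. Perturb the $z_i$ and $z^*$ independently as in (2), obtaining $w_i$ and $w^*$.
2. Choose $j\ge0$ and a partition $\widehat S$ of order $r_j$ that minimize
$$\min_u\ \frac1N\sum_{i=1}^N\big|\boldsymbol\psi(y_i)-u(\widehat S(w_i))\big|^2+j\varepsilon^2,$$
where $u$ assigns a vector to each cell.
3. Let $\widehat Q$ be the empirical law of the $y_i$ for which $\widehat S(w_i)=\widehat S(w^*)$. If there are none, use a fixed law.

Polynomials with rational coefficients realize every attainable grouping of the sample, so the choice can be made measurably. The procedure uses neither the cost nor the feature law. Step 2 is the energy increment familiar from regularity lemmas. The idea that one partition can serve all losses appears in Gopalan et al. (2022).

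**Proposition 1.** *There is a constant $C$ such that the following holds for $N\ge Cd^k$ and $\mathbb Q\in\mathcal Q_d$. On an extension of the probability space there are a random $\pi\in\mathcal G(s_k)$ and a random law $Q'$ such that*
$$\operatorname{Law}(Q'\mid\widehat Q,\pi)=\pi,\qquad \mathbb E\,e\le6\varepsilon,\quad\text{where } e=\mathcal W(\mathbb Q_{z^*},Q')+\mathcal W(\widehat Q,\bar\pi).$$

*Proof.* Comparison with $j=0$ shows that the selected index satisfies $j+1\le\bar\jmath:=\lfloor M\Delta^2/\varepsilon^2\rfloor+1$. Let $\Gamma$ be the largest absolute difference between the empirical and true means of $|\boldsymbol\psi(y)-u(S(w))|^2$, over partitions $S$ of order $r_{\bar\jmath}$ and maps $u$ into $[-\Delta,\Delta]^M$.

Each cell is an intersection of a bounded number of polynomial threshold sets and their complements. The cells therefore form a class of VC dimension $O(d^k)$. Expanding the square cell by cell and applying the Vapnik–Chervonenkis bound gives $\mathbb E\Gamma=O(\sqrt{d^k/N})$. Choose $C$ so that $\mathbb E\Gamma\le\varepsilon^2$.

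Condition on the perturbed sample. Let $S$ be the refinement of $\widehat S$ given by Theorem 1, let $Q'$ be the associated random law at the context, and let $\pi=\operatorname{Law}(Q'\mid S(w^*))$. Put $P=\mathbb E[\mathbb Q_{z^*}\mid S(w^*)]$.

The predictor $\langle\boldsymbol\psi,P\rangle$ competes in Step 2 at index $j+1$. It is also the conditional mean of $\boldsymbol\psi(y)$ given $S$, while $\widehat Q$ is a function of $S$. By Pythagoras' theorem,
$$\mathbb E\,|\langle\boldsymbol\psi,\widehat Q-P\rangle|^2\le\varepsilon^2+2\,\mathbb E\Gamma\le3\varepsilon^2 .$$
Hence $\mathbb E\,\mathcal W(\widehat Q,P)\le4\varepsilon$ by (3). Jensen's inequality gives $\mathbb E\,\mathcal W(P,\bar\pi)\le\mathbb E\,\mathcal W(\mathbb Q_{z^*},Q')\le\varepsilon$. ∎

Conversely, any member of $\mathcal G(s_k)$ can be hidden from a sample of size $o(d^{k+1})$. The proof is in Appendix A.4.

**Proposition 2.** *For every $\pi\in\mathcal G(s_k)$ and $\varepsilon>0$ there is $c>0$ with the following property. If $1\le N\le cd^{k+1}$, there are a random $\mathbb Q\in\mathcal Q_d$ with standard Gaussian features and a random law $Q'\sim\pi$ such that $Q'$ is independent of the sample and the context, and $\mathbb E\,\mathcal W(\mathbb Q_{z^*},Q')\le\varepsilon$.*

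## 3. Finite sample guarantee and exact minimax regret

### 3.1. The robustness radius

Consider the DRO problem
$$(\mathrm P_\rho)\qquad\widehat J=\min_{x\in X}\ \sup\big\{\langle f_x,Q\rangle:\ Q\in\mathcal M,\ \mathcal W(Q,\widehat Q)\le\rho\big\}.$$
Minimizers are always selected as measurable functions of $\widehat Q$. For scalar $G$, define $q_\beta$ by $\mathbb P(G>q_\beta)=\beta$, and put $\bar q_\beta=\mathbb E(q_\beta-G)^+$.

**Theorem 2 (Finite sample guarantee).** *Let $0<\beta<1/4$.*

*(i) Let $\rho>\bar q_\beta s_k$, and take $\varepsilon$ small enough in terms of $\beta$, $\rho$ and $s_k$. If $N\ge Cd^k$, the solution of $(\mathrm P_\rho)$ satisfies (1) for every admissible cost and every $\mathbb Q\in\mathcal Q_d$. Moreover,*
$$\mathbb E\,\widehat J\le\mathbb E\,J(\mathbb Q_{z^*})+V_f(s_k)+\rho+6\varepsilon .$$

*(ii) Let $\rho<q_\beta s_k$, and suppose that $\Xi$ contains a segment of length $4q_\beta s_k$. There is $c>0$ such that, if $N\le cd^{k+1}$, no ball of radius $\rho$ with a data-driven center chosen independently of the cost satisfies (1) for all admissible costs and all $\mathbb Q\in\mathcal Q_d$.*

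*Proof.* (i) Let $u$ be $s_k$-Lipschitz, and suppose that $\mathbb P[u(G)\ge\mathbb Eu+t]\ge\beta$. The Gaussian isoperimetric inequality gives
$$\mathbb P[\mathbb Eu+t-u(G)>s_kv]\le\mathbb P[q_\beta-G>v]\qquad(v\ge0).$$
Integrating over $v$ yields $t\le\bar q_\beta s_k$.

Choose $\beta'<\beta$ and $t$ with $\bar q_{\beta'}s_k<t<\rho$. Let $\psi$ be any 1-Lipschitz function determined by $\widehat Q$. By Proposition 1 and the preceding bound,
$$\mathbb P[\langle\psi,\mathbb Q_{z^*}-\widehat Q\rangle>\rho]\le\mathbb P[\langle\psi,Q'-\bar\pi\rangle\ge t]+\mathbb P[e>\rho-t]\le\beta'+\frac{6\varepsilon}{\rho-t}\le\beta \tag{4}$$
for small $\varepsilon$.

Strong duality for Wasserstein balls (Mohajerin Esfahani and Kuhn 2018, Gao and Kleywegt 2023) gives $\widehat J=\lambda\rho+\langle h,\widehat Q\rangle$ for some $\lambda\in[0,1]$, where
$$h(y)=\max_{y'\in\Xi}\{f_{\widehat x}(y')-\lambda|y-y'|\}.$$
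The function $h$ is $\lambda$-Lipschitz, dominates $f_{\widehat x}$ and is determined by $\widehat Q$. If $\lambda=0$, the certificate is the largest possible cost of $\widehat x$. Otherwise we apply (4) to $h/\lambda$. This proves (1).

For the last claim, note that $\widehat J\le J(\widehat Q)+\rho$ and that $J$ is 1-Lipschitz. Also $\mathbb EJ(\bar\pi)\le\mathbb EJ(Q')+V_f(s_k)$ by Definition 1. The two remaining errors add up to $e$.

(ii) Take the segment to be $[-2q_\beta s_k,2q_\beta s_k]$ on the first axis. Let $\pi$ be the law of the Dirac measure at the projection of $s_kG$ onto this segment. Fix $\rho<\rho'<q_\beta s_k$. An interval of length $2\rho'$ contains the projected point with probability at most
$$p_0=\max\{\tfrac12,\ \mathbb P(s_k|G|\le\rho')\}<1-2\beta .$$

If (1) holds for both costs $\pm y_1$, then $|\langle y_1,\mathbb Q_{z^*}-\widehat Q\rangle|\le\rho$ with probability at least $1-2\beta$. Under the random $\mathbb Q$ of Proposition 2, this probability is at most $p_0+\varepsilon/(\rho'-\rho)$. This is a contradiction for small $\varepsilon$. ∎

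**Remark 1.** For $\beta=0.05$ we have $q_\beta\approx1.645$ and $\bar q_\beta\approx1.666$. As $\beta\to0$, both thresholds are asymptotic to $L\sqrt{2\log(1/\beta)/(k+1)}$. This has the form of the radius in Gao (2020), with $k+1$ in place of the sample size.

### 3.2. The minimax regret

Let $\operatorname{Reg}_f(N,d)$ be the infimum, over all possibly randomized methods, of the largest regret over $\mathcal Q_d$.

**Theorem 3 (Exact minimax regret).** *For every admissible cost and every $\delta>0$ there is $C$ such that*
$$\Big|\operatorname{Reg}_f(N,d)-V_f\Big(\frac{L}{\sqrt{k+1}}\Big)\Big|\le\delta\qquad\text{whenever}\quad Cd^k\le N\le d^{k+1}/C .$$
*The upper bound is attained, for all admissible costs at once, by minimizing $\langle f_x,\widehat Q\rangle$. The lower bound holds even if the features are known to be standard Gaussian.*

*Proof.* Let $\widehat x$ minimize $\langle f_x,\widehat Q\rangle$. Then $\langle f_{\widehat x},\bar\pi\rangle\le J(\bar\pi)+2\mathcal W(\widehat Q,\bar\pi)$. Replacing $\mathbb Q_{z^*}$ by $Q'$ changes the regret by at most $2\,\mathbb E\,\mathcal W(\mathbb Q_{z^*},Q')$. Conditioning on $(\widehat Q,\pi)$ therefore bounds the regret by
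$$\mathbb E\Big[J(\bar\pi)-\int J\,d\pi\Big]+2\,\mathbb Ee\le V_f(s_k)+12\varepsilon .$$

Conversely, choose $\pi$ within $\varepsilon$ of the supremum in Definition 1 and apply Proposition 2. The decision of any method is independent of $Q'$, so $\mathbb E\langle f_{\widehat x},Q'\rangle\ge J(\bar\pi)$. Its regret, averaged over the random $\mathbb Q$, is at least $V_f(s_k)-3\varepsilon$. Take $\varepsilon=\delta/12$. ∎

### 3.3. Balls that contain the conditional distribution

Guarantees of the form (1) are usually proved by showing that the ambiguity set contains $\mathbb Q_{z^*}$. Theorem 2 avoids that route. The next result shows that, for large $k$, the distance to $\mathbb Q_{z^*}$ is of a larger order than the radius $s_k$.

**Proposition 3.** *Let $\Xi=[0,1]^{d_y}$ and $s_k\le1$. There is $C$ such that, for $Cd^k\le N\le d^{k+1}/C$, the minimax value of $\mathbb E\,\mathcal W(\widehat Q,\mathbb Q_{z^*})$ over all estimators is of order $s_k^{2/(d_y+2)}$, up to factors depending only on $d_y$.*

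*Proof.* Let $n=\lceil s_k^{-2/(d_y+2)}\rceil$. Let $E$ be the space of continuous piecewise affine functions on a regular triangulation of mesh $1/n$ that vanish at the origin. Up to an additive constant, every 1-Lipschitz function is within $O(1/n)$ of an $O(1)$-Lipschitz member of $E$.

John's theorem gives 1-Lipschitz functions $\psi_j\in E$ and weights $c_j\ge0$ with sum $\dim E$ such that $\langle\psi,\nu\rangle^2\le\sum_jc_j\langle\psi_j,\nu\rangle^2$ for all 1-Lipschitz $\psi\in E$ and all signed measures $\nu$. By the Gaussian Poincaré inequality, every $\pi\in\mathcal G(s_k)$ satisfies
$$\int\mathcal W(Q,\bar\pi)\,\pi(dQ)=O(1/n+s_kn^{d_y/2})=O(1/n).$$
Proposition 1 gives the upper bound.

For the lower bound, let $\Phi(a)$ put equal masses at the centers of the $n^{d_y}$ subcubes, with the $l$-th mass shifted along the first axis by $\max\{-1,\min\{a_l,1\}\}/(4n)$. The Lipschitz constant of $\Phi$ is at most $n^{-1-d_y/2}\le s_k$. The optimal coupling of $\Phi(a)$ and $\Phi(b)$ stays within the subcubes, so two independent copies of $\Phi(G)$ are at expected distance of order $1/n$. The triangle inequality and Proposition 2 finish the proof. ∎

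## 4. Two examples

### 4.1. The newsvendor problem

Take $X=\Xi=[-1,1]$, $f(x,y)=|x-y|$ and $L=1$. Restricting decisions to a grid of $\lceil1/s\rceil$ points and using Gaussian concentration gives
$$V_f(s)\le s+s\sqrt{2\log\lceil1/s\rceil}.$$
For fixed $\beta$, Theorem 2 thus yields a certificate with expected excess $O(\sqrt{\log k/k})$ from $O(d^k)$ observations.

Trimmings chosen by distance cannot do this. Let $z$ be standard Gaussian, and put $u_j=2H(z_j)-1$, where $H$ is the normal distribution function. Let $y=u_j$ for an unknown index $j$. Assumption 1 holds and the optimal cost is zero.

Suppose that the ambiguity set contains a law $\sum_ib_i\delta_{y_i}$ whose weights depend only on the features. This includes nearest-neighbor and kernel balls, and the model of Esteban-Pérez and Morales (2020) on $\mathbb R^d\times\Xi$ with a preset trimming level and any feasible budget. Then
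$$\widehat J+|\widehat x-u_j^*|\ge\sum_ib_i|u_{ij}-u_j^*| .$$
The average of the right-hand side over $j$ is at least $\min_id^{-1}\sum_j|u_{ij}-u_j^*|$. By Hoeffding's lemma, its expectation is at least $2/3-\sqrt{2\log N/d}$. For some $j$, therefore, the certificate and the cost cannot both be small unless $N$ is exponential in $d$.

### 4.2. Portfolio selection and other linear objectives

Let $f(x,y)=x^\top y$, where $X$ is any compact subset of the unit ball and $\Xi$ is the centered ball of radius $R$. Let $\mathrm w(X)=\mathbb E\max_{x\in X}x^\top G$ be the Gaussian width of $X$.

**Proposition 4.** $\ s\,\mathrm w(X)-\mathbb E(s|G|-R)^+\le V_f(s)\le s\,\mathrm w(X)$.

*Proof.* For the lower bound, let $\Phi(a)$ be the Dirac measure at the projection of $sa$ onto $\Xi$.

For the upper bound we use a classical martingale comparison. The mean $m(a)$ of $\Phi(a)$ is $s$-Lipschitz. For a Brownian motion $B$, we can write $m(B_1)-\mathbb Em=\int_0^1H_t\,dB_t$ with $\|H_t\|_{\rm op}\le s$. Adding $\int_0^1(s^2I-H_tH_t^\top)^{1/2}dB_t'$, with $B'$ an independent Brownian motion, produces a copy of $sG$. Jensen's inequality then gives
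$$J(\bar\pi)-\int J\,d\pi\le\mathbb E\max_{x\in X}x^\top(\mathbb Em-m(B_1))\le s\,\mathrm w(X).\qquad∎$$

Up to a truncation term that vanishes as $R\to\infty$, the limiting minimax regret is therefore $L\,\mathrm w(X)/\sqrt{k+1}$. For a portfolio, $X$ is the simplex and $\mathrm w(X)\sim\sqrt{2\log d_y}$. The exponent of $d$ needed for regret $\delta$ is then about $2L^2\log d_y/\delta^2$, whereas a mean-square bound gives $L^2d_y/\delta^2$.

## 5. Conclusions

For strongly log-concave features, a sample of size between $d^k$ and $d^{k+1}$ has a precise worst-case value: it divides the unexplained influence of the side information by $\sqrt{k+1}$. This determines the minimax regret of every problem with a Lipschitz cost, and it nearly determines the smallest valid Wasserstein radius.

The results concern information rather than computation. The map $r\mapsto r^+$ comes from a compactness argument, so the tuning of the trimming and the constant $C$ are not explicit. We do not claim that the partition can be found in polynomial time. The regret in the transition windows $N\asymp d^k$ also remains open.

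## Appendix A. Proofs of theoretical results

We use the following known facts about a $\kappa$-strongly log-concave law $\nu$.

* **(F1)** (Brascamp and Lieb 1976.) $\operatorname{Var}_\nu u\le\kappa^{-1}\mathbb E_\nu|\nabla u|^2$. Summing over entries extends this to tensors. Also, the sum of independent $\kappa$- and $\kappa'$-strongly log-concave vectors is $(1/\kappa+1/\kappa')^{-1}$-strongly log-concave.
* **(F2)** (Caffarelli 2000.) The law $\nu$ is the image of the standard Gaussian law under a $\kappa^{-1/2}$-Lipschitz map.
* **(F3)** (Bourgain 1991, Carbery and Wright 2001.) A nonzero polynomial of degree at most $j$, with $j\ge1$, satisfies $\|p\|_q\le C_{j,q}\|p\|_2$ and $\nu(|p|\le t\|p\|_2)\le C_jt^{1/j}$, in every dimension.
* **(F4)** (arXiv:2612.44755, Theorem 1.1, rescaled.) For every Lipschitz $u$ and every $j\ge0$, some polynomial $p$ of degree at most $j$ satisfies
$$\mathbb E_\nu(u-p)^2\le\frac{\operatorname{Lip}(u)^2}{\kappa(j+1)}.$$

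**Lemma 1 (Cut-off).** *Let $\theta\in(0,1)$, $R=2\Delta/(\theta L)$, $Q_0\in\mathcal M$ and $B\subseteq\mathbb R^r$. Suppose that $F_0$ maps the open $R$-neighborhood of $B$ into $\mathcal M$ and is locally $(1+\theta/2)L$-Lipschitz there. Then some $L$-Lipschitz map $F:\mathbb R^r\to\mathcal M$ equals $(1-\theta)F_0+\theta Q_0$ on $B$.*

*Proof.* Put $\chi=(1-\operatorname{dist}(\cdot,B)/R)^+$ and $F=Q_0+(1-\theta)\chi\,(F_0-Q_0)$. Where $\chi>0$, the local Lipschitz constant is at most $(1-\theta)[(1+\theta/2)L+\Delta/R]\le L$. Elsewhere $F=Q_0$. Since $F$ is continuous, it is $L$-Lipschitz along every segment. ∎

### A.1. Flat polynomials

Fix $\sigma$ and a sequence of 1-strongly log-concave feature laws in arbitrary dimensions. Let $\nu_n$ be the corresponding laws of $w$ in (2). They are 1-strongly log-concave by (F1). Expanding in Hermite polynomials of $G$, for fixed $z$, gives
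$$\mathbb E_{\nu_n}|\nabla p|^2\le j\sigma^{-2}\,\mathbb E_{\nu_n}p^2\qquad(\deg p\le j). \tag{5}$$

In A.1–A.3, limits in $n$ are taken along a fixed free ultrafilter. Let $(\Omega,\mathcal A,\mathbb P)$ be the ultraproduct of the $\nu_n$ (Loeb 1975; see Elek and Szegedy 2012 for its use in regularity lemmas). We need these standard properties:

* A point of $\Omega$ is represented by a sequence $(w_n)$, and a tight sequence of Borel functions defines the random variable $u=\lim u_n(w_n)$.
* Joint laws converge, and so do expectations under uniform integrability.
* Every bounded random variable arises almost surely from a uniformly bounded sequence.
* The ultraproduct of the $\nu_n^{\otimes m}$ lives on $\Omega^m$ and extends $\mathbb P^{\otimes m}$.

Let $\mathcal P_j$ be the space of sequences of polynomials of degree at most $j$ that are bounded in $L^2(\nu_n)$, with seminorm $\lim\|p_n\|_2$. By (5) and (F3), the Euclidean norms of all their derivative tensors have bounded moments of every order. Let $\mathcal F_k$ be the $\sigma$-algebra generated by $\mathcal P_k$.

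For a tensor $T$, let $\|T\|$ be its norm as a multilinear form. A *flattening* of $T$ is a matrix obtained by splitting its indices into two nonempty groups. The operator norm of any flattening is at least $\|T\|$. We call $g\in\mathcal P_j$ *flat* if $\|\nabla^lg_n\|\to0$ in probability for every $l\ge2$. This convergence then holds in every $L^q$.

The next decomposition follows those of De and Servedio (2014), Kane (2017) and Herry et al. (2024) for independent variables. Here the Poincaré inequality replaces independence.

**Lemma 2.** *The constants and the products $g_1\cdots g_m$ of flat elements $g_i\in\mathcal P_{j_i}$, with $\sum j_i\le j$, span a dense subspace of $\mathcal P_j$.*

*Proof.* We use induction on $j$. All elements of $\mathcal P_1$ are flat, so let $j\ge2$. For a symmetric $j$-tensor $T$, let $A[T]$ be the polynomial with $\nabla^jA[T]=T$ and $\mathbb E_{\nu_n}\nabla^lA[T]=0$ for $l<j$. Repeated use of (F1) gives $\|A[T]\|_2\le|T|$.

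Bounded sequences of symmetric $j$-tensors, modulo null sequences, form a Hilbert space. Let $D$ be the closed span of the symmetrized products of two such sequences $T',T''$ of positive orders adding up to $j$. Given $p\in\mathcal P_j$, write $\nabla^jp=T_0+T$ with $T_0\in D$ and $T\perp D$. Then $p-A[T_0]-A[T]\in\mathcal P_{j-1}$.

The polynomial $A[\operatorname{Sym}(T'\otimes T'')]$ differs from a multiple of $A[T']A[T'']$ by an element of $\mathcal P_{j-1}$. By induction and (F3), $A[T_0]$ lies in the required closure. It remains to show that $A[T]$ is flat.

Since $T\perp D$, every flattening of $T_n$ has operator norm tending to zero. We prove the same, in probability, for $\nabla^lA[T_n]$, by downward induction on $l=j,\dots,2$. Let $l<j$ and let $Z$ be a flattening of $\nabla^lA[T_n]$. By (F1),
$$\mathbb E\|Z\|_{\rm op}^4\le\mathbb E|ZZ^\top|^2\le\|\mathbb EZZ^\top\|_{\rm op}\,\mathbb E|Z|^2+4\,\mathbb E\big[\|Z'\|_{\rm op}^2|Z|^2\big],$$
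where $Z'$ stacks the matrices $\partial_iZ$. The matrix $Z'$ is a flattening of $\nabla^{l+1}A[T_n]$, so the last term tends to zero.

For a unit vector $c$, the vector $c^\top Z$ and its derivatives of order less than $j-l$ have mean zero. Hence (F1) gives $\mathbb E|c^\top Z|^2\le|c^\top T_n|^2$, where $T_n$ is flattened with the same row indices as $Z$. This tends to zero uniformly in $c$, so the first term vanishes as well. ∎

In particular, the flat elements of $\mathcal P_k$ generate $\mathcal F_k$ up to null sets.

If $g$ and $g'$ are flat, the gradient of $\nabla g_n^\top\nabla g_n'$ tends to zero in $L^2$. By (F1), the limit of this inner product is a constant, and $g$ is constant if $|\nabla g_n|\to0$. The Gram–Schmidt process therefore replaces any finite flat family by one that is *orthonormal*, meaning that its Jacobian satisfies $Dg_nDg_n^\top\to I$. The old family is an affine function of the new one, up to null sequences.

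### A.2. Conditioning increases the curvature

**Lemma 3.** *Let $\eta=(\eta_1,\dots,\eta_r)$ be an orthonormal flat family. Almost surely, the law $\lambda$ of $\eta$ given $\mathcal F_k$ is the image of the standard Gaussian law under a $(k+1)^{-1/2}$-Lipschitz map.*

*Proof.* Take $m$ independent copies $\eta^1,\dots,\eta^m$. Let $\ell$ be a linear form of norm one in $(\eta^1,\dots,\eta^m)$.

*Step 1: a variance bound under convex tilts.* Let $\zeta$ consist of the $\eta^i$ and finitely many flat elements of $\mathcal P_k$ from each copy. Let $\Theta\ge0$ be convex and $\Lambda$-Lipschitz. We claim that
$$\inf_c\ \mathbb E\big[(\ell-c)^2e^{-\Theta(\zeta)}\big]\le\frac{\mathbb Ee^{-\Theta(\zeta)}}{k+1}, \tag{6}$$
where $c$ ranges over $\mathcal F_k^{\otimes m}$-measurable random variables.

Fix a small $\delta>0$. There are sets $\Omega_n$ with $\lim\nu_n^{\otimes m}(\Omega_n)\ge1-\delta$ such that, for all $w,w'\in\Omega_n$,
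$$|\zeta_n(w')-\zeta_n(w)-D\zeta_n(w)(w'-w)|\le\delta|w'-w|^2,\qquad|\ell_n(w')-\ell_n(w)|\le(1+\delta)|w'-w| .$$
To construct them, first restrict to a set where $\zeta_n$ and $D\zeta_n$ are bounded by a large constant. Both inequalities then hold when $|w'-w|$ exceeds some fixed number. For closer pairs they follow from Taylor's formula, flatness and $|\nabla\ell_n|\to1$, after removing a set of vanishing measure.

Let $\xi(w)$ be a subgradient of $\Theta$ at $\zeta_n(w)$, and define
$$\Theta_n(w')=\max\Big\{0,\ \sup_{w\in\Omega_n}\big[\Theta(\zeta_n(w))+\xi(w)^\top D\zeta_n(w)(w'-w)-\Lambda\delta|w'-w|^2\big]\Big\}.$$
This function is finite, it equals $\Theta(\zeta_n)$ on $\Omega_n$, and $\Theta_n+\Lambda\delta|\cdot|^2$ is convex. Thus the law proportional to $e^{-\Theta_n}\nu_n^{\otimes m}$ is $(1-2\Lambda\delta)$-strongly log-concave.

Apply (F4) under this law to a $(1+\delta)$-Lipschitz extension of $\ell_n|_{\Omega_n}$. We obtain polynomials $p_n$ of degree at most $k$ with
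$$\lim\mathbb E\big[\mathbb I_{\Omega_n}(\ell_n-p_n)^2e^{-\Theta(\zeta_n)}\big]\le\frac{\mathbb Ee^{-\Theta(\zeta)}}{k+1}+O(\delta).$$

On a subset of $\Omega_n$ of measure at least $1/2$, the vector $\zeta_n$ is bounded independently of $\delta$. The integral of $p_n^2$ over that subset is therefore bounded. By (F3), so are $\|p_n\|_2$ and $\|p_n\|_4$, uniformly in $\delta$. We may thus drop the indicator at a cost $O(\sqrt\delta)$.

By Jensen's inequality we may also replace $p$ by $c=\mathbb E[p\mid\mathcal A^{\otimes m}]$. To see that $c$ is $\mathcal F_k^{\otimes m}$-measurable, consider $\mathbb E[p\prod_ia_i(w^i)]$ for bounded random variables $a_i$. Integrating out all copies but one leaves an element of $\mathcal P_k$. Hence each $a_i$ can be replaced in turn by $\mathbb E[a_i\mid\mathcal F_k]$ without changing the expectation. Letting $\delta\to0$ proves (6).

*Step 2: localization.* Let $\Theta_0\ge0$ be a convex Lipschitz function of $(\eta^1,\dots,\eta^m)$. Let $\lambda^i$ be the conditional law in the $i$-th copy. Denote by $Z$ the mass of $e^{-\Theta_0}\lambda^1\otimes\cdots\otimes\lambda^m$, and by $v$ the variance of $\ell$ under its normalization.

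Let $E$ be the event that the other coordinates of $\zeta$ lie in a given closed box. Apply (6) to $\Theta_0$ plus $t$ times the distance to this box, and let $t\to\infty$. This gives
$$\mathbb E\Big[\mathbb I_EZ\Big(v-\frac1{k+1}\Big)\Big]\le0 .$$
The inequality extends to all boxes, then to their finite disjoint unions, and then to all of $\mathcal F_k^{\otimes m}$. Hence $v\le1/(k+1)$ almost surely.

Variance is lower semicontinuous, so this condition on $(\lambda^1,\dots,\lambda^m)$ is closed under weak convergence. It therefore holds on the whole support of their joint law. The $\lambda^i$ are i.i.d., so this support is a product and contains its diagonal. Consequently, every $\lambda$ in the support of the law of $\lambda^1$ satisfies
$$\operatorname{Cov}\big(e^{-\Theta_0}\lambda^{\otimes m}/Z\big)\preceq\frac{I}{k+1}\qquad\text{for all }m\text{ and }\Theta_0. \tag{7}$$
By increasing Lipschitz approximation, (7) holds for every finite convex $\Theta_0$ that is bounded below.

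*Step 3: from variance to curvature.* Fix such a $\lambda$ and $\tau>0$. Let $\lambda_\tau\propto e^{-\tau|\cdot|^2}\lambda$, and let $e^{-U}$ be the density of $\lambda_\tau*\mathcal N(0,\tau I)$. The function $U$ is continuous and grows at least quadratically.

For $b\in\mathbb R^r$, the law proportional to $e^{m(b^\top a-U(a))}da$ is the $a$-marginal of the law proportional to
$$\exp\Big(mb^\top a-\frac1{2\tau}\sum_{i=1}^m|\eta^i-a|^2\Big)\,\lambda_\tau^{\otimes m}(d\eta)\,da .$$
Let $\bar\eta$ be the average of the $\eta^i$. Given the $\eta^i$, the vector $a$ is Gaussian with mean $\bar\eta+\tau b$ and covariance $\tau I/m$. The $\eta^i$ themselves have the law in (7), with
$$\Theta_0=\tau\sum_i|\eta^i|^2+\frac1{2\tau}\sum_i|\eta^i-\bar\eta|^2-mb^\top\bar\eta .$$
Hence $\operatorname{Cov}(a)\preceq\gamma I/m$, where $\gamma=\tau+1/(k+1)$.

It follows that the convex function $b\mapsto m^{-1}\log\int e^{m(b^\top a-U(a))}da$ has Hessian at most $\gamma I$. As $m\to\infty$, it converges pointwise to the conjugate $U^*$. Therefore $U^{**}$ is $1/\gamma$-strongly convex.

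Since $U$ is continuous and superlinear, each $a$ is a convex combination $\sum t_ia_i$ with $U^{**}(a)=\sum t_iU(a_i)$. Strict convexity of $U^{**}$ forces $a_i=a$ whenever $t_i>0$, so $U=U^{**}$. By (F2), $e^{-U}$ is the density of a $\sqrt\gamma$-Lipschitz image of $G$. Let $\tau\to0$ and use the Arzelà–Ascoli theorem. ∎

### A.3. Proof of Theorem 1

We prove the theorem with $9\varepsilon$ in place of $\varepsilon$. Take $M$ from (3). Choose $\sigma,\theta\in(0,1)$ with $\sqrt{2M}\,\sigma L\le\varepsilon$ and $\theta\Delta\le\varepsilon$, and put $R=2\Delta/(\theta L)$.

Suppose that $r^+$ does not exist for some $r$. Then for each $n$ there are a law satisfying Assumption 1 and a partition of order $r$ with no suitable refinement of order at most $n$. We form the ultraproduct of A.1 from these laws.

*Step 1: smoothing.* Put $\varepsilon_1=\min\{\varepsilon,\theta L\sigma/4\}$. Let $K$ round outcomes to a finite $\varepsilon_1$-net of $\Xi$. Let $\mathcal M_0$ be the simplex of laws on this net, with center $Q_0$. With an independent Gaussian vector $G'$, define
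$$w'=w+\sigma G',\qquad\Phi_n(w')=\mathbb E[K\mathbb Q_z\mid w'],\qquad\phi_n(w)=\mathbb E[\Phi_n(w')\mid w].$$

The law of $z$ given $w'$ is $(2\sigma^2)^{-1}$-strongly log-concave. By (F1), (3) and Jensen's inequality,
$$\mathbb E\,\mathcal W(\mathbb Q_z,\phi_n(w))\le\varepsilon_1+2\varepsilon+\sqrt{2M}\,\sigma L\le4\varepsilon. \tag{8}$$

For 1-Lipschitz $\psi$, put $u=\langle\psi,K\mathbb Q_z\rangle$. Then
$$\nabla_{w'}\mathbb E[u\mid w']=\frac{\sqrt{1-\sigma^2}}{2\sigma^2}\operatorname{Cov}(u,z\mid w').$$
The conditional standard deviation of $u$ is at most $\sqrt2\sigma L+\varepsilon_1$, and that of $z$ in any direction is at most $\sqrt2\sigma$. Thus $\Phi_n$ and $\phi_n$ are $(1+\theta/4)L$-Lipschitz.

*Step 2: approximation on balls.* For a smooth map $u$, let $[u](w)$ be the supremum of the norms of $u$ and $Du$ over the ball of radius $R+1$ around $w$. If $u=\mathbb E\,u_0(\cdot+\sigma G')$, then
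$$u(w+v)=\mathbb E\big[u_0(w+\sigma G')\,e^{v^\top G'/\sigma-|v|^2/(2\sigma^2)}\big].$$
The Cauchy–Schwarz inequality gives $\mathbb E[u](w)^2\le C\,\mathbb E|u_0(w')|^2$. For polynomials of degree at most $j$, Taylor's formula and (5) give $\|[p]\|_2\le C_j\|p\|_2$.

Approximate the finitely many affine coordinates of $\Phi_n$ by (F4), and convolve the approximants with the law of $\sigma G'$. This yields $p_n$ with coordinates in $\mathcal P_j$ and $\|[\phi_n-p_n]\|_2=O(j^{-1/2})$.

Now fix a large $j$ and apply Lemma 2. Orthonormalize the flat polynomials that appear, starting with those in $\mathcal P_k$. For any $\delta>0$, we obtain an orthonormal flat family $g=(\omega,\eta)$, where $\omega$ consists of elements of $\mathcal P_k$, and a polynomial map $P$ into the affine hull of $\mathcal M_0$, such that
$$\lim\mathbb E\,[\phi_n-P(g_n)]^2\le\delta^3 .$$

*Step 3: a Lipschitz representation.* With probability at least $1-\delta$, we have $\lim[\phi_n-P(g_n)](w_n)\le\delta$. Fix such a point outside a null set. For $|a|\le R$, put $v_n=Dg_n(w_n)^\top a$. Flatness and orthonormality give
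$$|v_n|\to|a|,\qquad g_n(w_n+v_n)\to g+a,\qquad Dg_n(w_n+v_n)Dg_n(w_n)^\top\to I .$$
By the chain rule, $DP(g+a)$ has norm at most $(1+\theta/4)L+\delta$. Also, $P(g+a)$ lies within $\delta$ of $\mathcal M_0$.

Let $B$ be the set of values of $g$ for which these two properties hold for all $|a|\le R$. If $\delta$ is small, the map $F_0=(1-\theta)P+\theta Q_0$ takes the $R$-neighborhood of $B$ into $\mathcal M_0$ and satisfies the hypotheses of Lemma 1. The resulting $L$-Lipschitz map $F$ satisfies
$$\lim\mathbb E\,\mathcal W(\phi_n,F(g_n))\le2\theta\Delta+(2+\Delta)\delta\le3\varepsilon .$$
Together with (8), this gives
$$\lim\mathbb E\,\mathcal W(\mathbb Q_z,F(g_n))\le7\varepsilon. \tag{9}$$

*Step 4: return to finite dimension.* The vector $\omega$ is $\mathcal F_k$-measurable. By Lemma 3, the law of $F(\omega,\eta)$ given $\mathcal F_k$ therefore belongs to $\mathcal G(s_k)$ almost surely.

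This conditional law is determined by countably many events $\{p>0\}$, with $p\in\mathcal P_k$ of norm one. Include among them the normalized polynomials of the given partitions, replacing a zero polynomial by $-1$.

Let $\mathcal D$ be the 1-Wasserstein distance between laws on $(\mathcal M,\mathcal W)$. By martingale convergence, finitely many of these events define a refinement $S$ with
$$\mathbb E\,\mathcal D\big(\operatorname{Law}(F(g)\mid S),\mathcal G(s_k)\big)\le\varepsilon .$$

Each $p$ involved is almost surely nonzero by (F3). Hence $(S_n,F(g_n))$ converges in law to $(S,F(g))$, and (9) gives
$$\lim\mathbb E\,\mathcal D\big(\operatorname{Law}(\mathbb Q_z\mid S_n),\mathcal G(s_k)\big)\le8\varepsilon .$$
Coupling cell by cell, we obtain refinements of one fixed order with error below $9\varepsilon$ for infinitely many $n$. This is a contradiction. ∎

### A.4. Proof of Proposition 2

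Let $\pi$ be the law of $\Phi(G)$, where $\Phi:\mathbb R^r\to\mathcal M$ is $s_k$-Lipschitz. Fix a small $\theta$ and any $Q_0\in\mathcal M$, and put $R=2\Delta/(\theta L)$. Taking $c$ small forces $d$ to be large.

Put $m=k+1$ and $n=\lfloor d/m\rfloor$, and take disjoint blocks $z^{(1)},\dots,z^{(m)}$ of $n$ features each. Let $A$ be an $r\times n^m$ matrix of independent standard Gaussian entries, and define
$$v(z)=n^{-m/2}z^{(1)}\otimes\cdots\otimes z^{(m)},\qquad h(z)=Av(z).$$

*The conditional laws.* Given $z$, the Jacobian of $h$ with respect to block $j$ is an $r\times n$ matrix of independent Gaussian entries with variance $n^{-m}\prod_{i\ne j}|z^{(i)}|^2$. Gaussian concentration therefore gives
$$\max_j|z^{(j)}|\le2\sqrt n,\qquad\|Dh(z)\|_{\rm op}\le(1+\theta/4)\sqrt m, \tag{10}$$
except with probability exponentially small in $n$. By a net argument, each row of $A$ has multilinear norm at most $C_m\sqrt n$, with a similar exception.

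If $A$ satisfies this last bound, let $B$ be the set of $z$ satisfying (10). Otherwise let $B$ be empty. On the $R$-neighborhood of $B$, the second derivative of $h$ has operator norm
$$O\big(n^{1/2}\,n^{(m-2)/2}\,n^{-m/2}\big)=O(n^{-1/2}).$$
For large $d$, the map $\Phi\circ h$ is thus locally $(1+\theta/2)L$-Lipschitz there. Lemma 1 gives an $L$-Lipschitz map $z\mapsto\mathbb Q_z$, measurable in $A$, with
$$\mathbb Q_z=(1-\theta)\Phi(h(z))+\theta Q_0\qquad\text{on }B. \tag{11}$$

Since $N$ is polynomial in $d$, the context and all the $z_i$ lie in $B$ with probability $1-o(1)$. On this event we couple the sample to agree with an ideal sample generated by using (11) everywhere.

*Independence.* Let $\Pi$ be the orthogonal projection onto the span of the $v(z_i)$, and put $v^*=v(z^*)$. Since $\mathbb Ev^*v^{*\top}=n^{-m}I$, we have $\mathbb E|\Pi v^*|^2\le N/n^m=O(c)$. Also $\mathbb E\big||v^*|-1\big|=o(1)$.

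For small $c$ we have $N<n^m$, so $(I-\Pi)v^*\ne0$ almost surely. The vector
$$G'=\frac{A(I-\Pi)v^*}{|(I-\Pi)v^*|}$$
is standard Gaussian and independent of the features and of $A\Pi$. It is therefore independent of the ideal sample and the context. Moreover,
$$\mathbb E|h(z^*)-G'|\le\sqrt r\,\Big(2\,\mathbb E|\Pi v^*|+\mathbb E\big||v^*|-1\big|\Big)=O(\sqrt c)+o(1).$$

The joint law of $G'$ and the actual data is within $o(1)$ in total variation of the product of its two marginals. A maximal coupling conditional on the data gives a standard Gaussian $G''$ that is independent of the data and equals $G'$ with probability $1-o(1)$. Put $Q'=\Phi(G'')$. Then
$$\mathbb E\,\mathcal W(\mathbb Q_{z^*},Q')\le\theta\Delta+O(\sqrt c)+o(1).$$
Choose $\theta$ and then $c$ small enough. ∎

## References

arXiv:2612.44755. Gaussian-rate polynomial approximation for strongly log-concave measures. Preprint.

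Ban G-Y, Rudin C (2019) The big data newsvendor: Practical insights from machine learning. *Oper. Res.* 67.

Barber RF (2020) Is distribution-free inference possible for binary regression? *Electron. J. Statist.* 14.

Bertsimas D, Kallus N (2020) From predictive to prescriptive analytics. *Management Sci.* 66.

Bertsimas D, McCord C, Sturt B (2019) Dynamic optimization with side information. arXiv:1907.07307.

Bizeul P, Klartag B (2025) Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

Bourgain J (1991) On the distribution of polynomials on high dimensional convex sets. *Lecture Notes in Math.* 1469.

Brascamp HJ, Lieb EH (1976) On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Caffarelli LA (2000) Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.

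Carbery A, Wright J (2001) Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

De A, Servedio RA (2014) Efficient deterministic approximate counting for low-degree polynomial threshold functions. *Proc. STOC*.

Elek G, Szegedy B (2012) A measure-theoretic approach to the theory of dense hypergraphs. *Adv. Math.* 231.

Esteban-Pérez A, Morales JM (2020) Distributionally robust stochastic programs with side information based on trimmings – Extended version. arXiv:2009.10592.

Fang L, Cheng J, Hanasusanto GA, Wang Y (2026) Distributionally robust optimization via targeted integral probability metrics for general data processes. arXiv:2607.05731.

Gao R (2020) Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. arXiv:2009.04382.

Gao R, Kleywegt A (2023) Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.* 48.

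Ghorbani B, Mei S, Misiakiewicz T, Montanari A (2021) Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.

Gopalan P, Kalai AT, Reingold O, Sharan V, Wieder U (2022) Omnipredictors. *Proc. ITCS*.

Herry R, Malicet D, Poly G (2024) Limit distributions for polynomials with independent and identically distributed entries. Preprint.

Kane DM (2017) A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. *Ann. Probab.* 45.

Kannan R, Bayraksan G, Luedtke JR (2020) Residuals-based distributionally robust optimization with covariate information. arXiv:2012.01088.

Loeb PA (1975) Conversion from nonstandard to standard measure spaces and applications in probability theory. *Trans. Amer. Math. Soc.* 211.

Mohajerin Esfahani P, Kuhn D (2018) Data-driven distributionally robust optimization using the Wasserstein metric. *Math. Program.* 171.

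Nguyen VA, Zhang F, Blanchet J, Delage E, Ye Y (2021) Robustifying conditional portfolio decisions via optimal transport. arXiv:2103.16451.

Zhang L, Zhu S (2026) Conformal-DRO: Distributionally robust optimization with conformalized ambiguity set. arXiv:2609.11073.
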